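# The conjugate gradient and truncated Newton methods under conjugacy loss: convergence up to the precision limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truncated Newton methods compute their search directions by the Conjugate Gradient (CG) method. Their theory relies on conjugacy, which is lost in practice. We analyze the unpreconditioned CG when every operation, including the matrix-vector product, carries an arbitrary normwise relative error $u$.

For a positive definite matrix with condition number $\kappa$, suppose that $u\kappa$ is below an absolute constant. We prove that the classical Chebyshev bound then holds, up to an additive term $\eta=O(u\kappa\log\frac1{u\kappa})$, until the relative error reaches that level. Over the same range, the computed steplengths and residual norms are exactly those of an error-free CG, applied to a matrix whose eigenvalues lie within relative distance $\eta$ of the original ones. This distance does not depend on the number of iterations. The condition on $u\kappa$ is optimal up to the constant, and the corresponding statement for the three-term Lanczos recurrence is false.

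For an arbitrary symmetric matrix, under a condition stronger by a squared logarithm, we obtain at the accelerated rate either an approximate solution or a direction of small curvature. For functions with Lipschitz gradient and Hessian, and exact gradients, this gives a truncated Newton method which reaches gradient norm $\epsilon$ with $O(\epsilon^{-7/4}\log\frac1\epsilon)$ Hessian-vector products. Each product may have an arbitrary error of order $\sqrt\epsilon/\log^2\frac1\epsilon$.

**Keywords:** Truncated Newton methods, conjugacy loss, negative curvature, finite precision, backward stability.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x), \tag{1.1}$$

where $f$ is smooth, possibly nonconvex, and $n$ is large. At each iterate, a truncated Newton method applies the CG [8] to Newton's equation. It extracts a Newton-type direction $d$ or a negative curvature direction $s$.

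Fasano and Lucidi [5] build both directions from the conjugate vectors and compare them through the quadratic model. They stress that their rules depend on conjugacy. They also report that conjugacy is lost in their runs, and they modify the truncation test for this reason. The later complexity theory of Newton-CG [14] also assumes exact arithmetic. Inexact Hessians are allowed in [18], but each CG run is carried out exactly with one fixed symmetric matrix. Rounding errors and finite differences are not of this form.

We therefore ask *how large the errors can be before the CG loses its speed and its ability to find negative curvature*.

For positive definite matrices, two kinds of results are available. Stepwise analyses give rates of steepest descent type [1, 17]. Accelerated rates come from the perturbed Lanczos recurrence. Paige [12] showed that after $k$ steps the Ritz values lie within $O(k^{5/2}u\|A\|)$ of the spectral interval of $A$. Greenbaum [7] showed that a perturbed run coincides with an exact run for a larger matrix, whose eigenvalues cluster around those of $A$. See also [4, 11, 13]. More recently, precision bounds for the CG were derived in [15] by comparison with the exact run, and mixed precision Newton methods were studied in [2].

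The spectral bounds of this kind known to us all contain a power of $k$. Since $k$ is of order $\sqrt\kappa$, they need more than $u\kappa\ll1$. For example, Paige's bound needs $u\kappa^{9/4}\ll1$. We show in Section 5 that no argument based only on the normwise perturbed Lanczos recurrence can do better than $u\kappa^{5/4}\ll1$.

We work instead with the coupled recurrences of the CG, and obtain the following results.

(a) If $A$ is positive definite and $u\kappa$ is below an absolute constant, the computed iterates for $Ad^*=b$ satisfy

$$\frac{\|\tilde d_j-d^*\|_A}{\|d^*\|_A}\le 2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^j+C\,u\kappa\log\frac1{u\kappa} \tag{1.2}$$

until the error reaches the level of the last term. This follows from a version of Greenbaum's theorem in which the clusters have relative width $O(u\kappa\log\frac1{u\kappa})$ (Theorem 3.1).

(b) If $A$ is only symmetric, one weighted sum of the CG directions has small curvature whenever convergence is slow (Theorem 2.3). As a consequence, the $\epsilon^{-7/4}$ complexity of Newton-CG survives errors of order $\sqrt\epsilon$ in the Hessian-vector products, up to logarithms. For second order stationarity the errors must be smaller by a factor $\sqrt n$ and by a factor depending on the failure probability (Theorem 4.1).

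As regards (a), the use of a larger matrix is Greenbaum's idea, and the recovery of orthogonality in a larger space is in the spirit of [13]. Our construction joins infinitely many copies of $A$ along the current pair of vectors. It was suggested by the isospectral maps of Moser and Veselov [10]. The main point is that each CG step perturbs the resulting operator by a small *relative* amount, and that these amounts have a small sum.

As regards (b), we follow Strakoš and Tichý [16] in using only relations between consecutive vectors. The alternative between fast convergence and small curvature, the shifted Hessian, and the use of a random right-hand side come from [14].

Section 2 introduces the error model and generates the search directions. Section 3 states the result for positive definite matrices. Section 4 describes the truncated Newton algorithm. Section 5 discusses floating point arithmetic, sharpness and limitations. The Appendix proves Theorem 3.1.

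We write $\|\cdot\|$ for the Euclidean norm, and $\|v\|_A^2=v^TAv$ when $A\succ0$. The letters $c$ and $C$ denote positive absolute constants, respectively small and large enough, which may change from line to line. The constants in $O(\cdot)$ are absolute in all proofs.

## 2 The generation of search directions with inexact recurrences

Let $A$ be symmetric, $L\ge\|A\|$ and $b\neq0$.

> **Inexact CG**
>
> **Initialization.** $r_0=p_0=b$.
>
> **For** $j=0,1,\dots$, while $r_j\ne0$:
>
> **Compute** $c_j\approx p_j^TAp_j$. If $c_j\le0$, stop.
>
> **Set** $\alpha_j=\|r_j\|^2/c_j$ and compute $r_{j+1}\approx r_j-\alpha_jAp_j$.
>
> **Set** $\beta_j=\|r_{j+1}\|^2/\|r_j\|^2$ and compute $p_{j+1}\approx r_{j+1}+\beta_jp_j$.

Each step uses one product with $A$. The following assumption holds throughout.

**Assumption 1** *For some $u>0$, the computed quantities satisfy*

$$\begin{aligned}|c_j-p_j^TAp_j|&\le uL\|p_j\|^2,\\ \|r_{j+1}-r_j+\alpha_jAp_j\|&\le u(\|r_j\|+\alpha_jL\|p_j\|),\\ \|p_{j+1}-r_{j+1}-\beta_jp_j\|&\le u(\|r_{j+1}\|+\beta_j\|p_j\|).\end{aligned}$$

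The errors are otherwise arbitrary and may depend on the whole run. Rounding errors in $\alpha_j$ and $\beta_j$ are absorbed in the first and third inequality.

We use the scaled quantities

$$\sigma_j=\|r_j\|^{-2},\qquad S_j=\sum_{i\le j}\sigma_i,\qquad z_j=\sigma_jp_j,\qquad \Delta_j=\alpha_j/\sigma_j ,$$

with $z_{-1}=0$ and $1/\Delta_{-1}=0$. Assumption 1 becomes

$$\begin{aligned}z_j&=z_{j-1}+\sigma_jr_j+e_j,&\|e_j\|&\le u(\|z_{j-1}\|+\sqrt{\sigma_j}),\\ r_{j+1}&=r_j-\Delta_j(Az_j+h_j),&\|h_j\|&\le u(L\|z_j\|+\|r_j\|/\Delta_j),\end{aligned} \tag{2.1}$$

$$|1/\Delta_j-z_j^TAz_j|\le uL\|z_j\|^2. \tag{2.2}$$

The two search directions are

$$d_{j+1}=\sum_{i\le j}\Delta_iz_i=\sum_{i\le j}\alpha_ip_i,\qquad s_j=\sum_{i\le j}\Delta_iS_iz_i=\sum_{i\le j}S_i\alpha_ip_i,$$

and the quadratic model is $q(d)=\frac12d^TAd-b^Td$. We also set

$$D_j=\sum_{i\le j}\Delta_i,\quad P_j=\sum_{i\le j}\Delta_i\sqrt{S_i},\quad W_j=\sum_{i\le j}\Delta_iS_i,\quad N_j=\sum_{i\le j}\Delta_iS_i^2,$$

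$$\varepsilon_j=uL\Delta_jS_j,\qquad \eta_j=\sum_{i\le j}\varepsilon_i=uLW_j .$$

Up to a constant, $\varepsilon_j$ bounds the relative error in the curvature $c_j$. The whole analysis is governed by the sum $\eta_j$.

**Lemma 2.1** *Suppose that $c_0,\dots,c_m>0$, $u\le c$ and $\eta:=\eta_m\le c$. Then, for $j\le m$:*

1. *$\|z_j\|^2=S_j(1+O(\eta))$, and this also holds for $j=m+1$ if $r_{m+1}\ne0$;*
2. *$z_j^Tr_j=1+O(\eta)$ and $z_j^Tr_{j+1}=O(\eta)$;*
3. *$T_j:=\sigma_j^{-1}(1/\Delta_j+1/\Delta_{j-1})\le4L$;*
4. *$\|e_j\|\le2u\sqrt{S_j}$, $\ \|h_j\|\le6uL\sqrt{S_j}$, and $u\le uS_j/\sigma_j\le4\varepsilon_j$.*

**Proof.** We argue by induction. The constants in the one-step estimates below depend only on the bounds $T_i\le4L$ and $\|z_i\|^2\le2S_i$ for $i<j$. Hence they do not grow with $j$.

By (2.1), $\|z_j\|\le2\sqrt{S_j}$ and $\|e_j\|\le2u\sqrt{S_j}$. Put

$$\vartheta_j=uLS_j/\sigma_j\le\varepsilon_jT_j,\qquad\Gamma_j=z_j^TAz_{j-1}/\sigma_j,\qquad\Omega_j=r_j^Tr_{j+1}/\Delta_j,\qquad\Omega_{-1}=0.$$

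In $\Gamma_j$ we substitute $z_j=z_{j-1}+\sigma_jr_j+e_j$, and we express $r_j^TAz_{j-1}$ by (2.1). For $j\ge1$ this gives

$$\Gamma_j=\Omega_{j-1}+\frac{z_{j-1}^TAz_{j-1}-1/\Delta_{j-1}+e_j^TAz_{j-1}}{\sigma_j}-r_j^Th_{j-1}=\Omega_{j-1}+O(\vartheta_j). \tag{2.3}$$

Here we used (2.2) and $\|r_j\|\sqrt{S_j}\le S_j/\sigma_j$. For $j=0$ we have $\Gamma_0=\Omega_{-1}=0$.

Next we expand the inequality $(z_j-z_{j-1})^TA(z_j-z_{j-1})\le2L(\sigma_j+\|e_j\|^2)$ and divide by $\sigma_j$. We obtain

$$T_j\le2L+2\Gamma_j+C\vartheta_j\le2L+2|\Omega_{j-1}|+C\varepsilon_jT_j .$$

By (2.4) below at the previous indices, $|\Omega_{j-1}|\le CL\eta$. Thus *(3)* holds, and *(4)* follows from it and (2.1).

Substituting instead $z_{j-1}=z_j-\sigma_jr_j-e_j$ in $\Gamma_j$, we get

$$\Gamma_j=\Omega_j+\frac{z_j^TAz_j-1/\Delta_j-e_j^TAz_j}{\sigma_j}+r_j^Th_j=\Omega_j+O(\vartheta_j).$$

Together with (2.3), this gives

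$$|\Omega_j-\Omega_{j-1}|\le CL\varepsilon_j. \tag{2.4}$$

Finally, (2.1), (2.2) and *(4)* yield

$$z_j^Tr_j=z_{j-1}^Tr_j+1+O(\varepsilon_j),\qquad z_j^Tr_{j+1}=z_j^Tr_j-1+O(\varepsilon_j),$$

$$\|z_j\|^2=\|z_{j-1}\|^2+\sigma_j(1+2z_{j-1}^Tr_j)+O(uS_j).$$

Summing these relations and using $(m+1)u\le4\eta$ gives *(2)* and *(1)*. The last relation does not involve $c_j$, so it also holds for $j=m+1$. □

The next lemma concerns the sums $s_j$ and $d_j$. Its conclusions hold even though distant directions need not be close to conjugate.

**Lemma 2.2** *Under the hypotheses of Lemma 2.1, for $j\le m$,*

$$As_j=z_j-S_jr_{j+1}+\psi_j,\qquad\|\psi_j\|\le C\eta\sqrt{S_j}, \tag{2.5}$$

$$|s_j^Tr_{j+1}|\le C\eta W_j,\qquad s_j^TAs_j=N_j(1+O(\eta)), \tag{2.6}$$

$$q(d_{j+1})=-\tfrac12D_j(1+O(\eta)). \tag{2.7}$$

**Proof.** Summation by parts gives

$$\sum_{i\le j}S_i(r_i-r_{i+1})=\sum_{i\le j}\sigma_ir_i-S_jr_{j+1}.$$

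Hence (2.5) holds with $\psi_j=-\sum_{i\le j}(e_i+\Delta_iS_ih_i)$. The bound on $\psi_j$ follows from Lemma 2.1 *(4)*.

Since $z_{j-1}-S_{j-1}r_j=z_j-S_jr_j-e_j$, relation (2.5) implies

$$z_j^TAs_{j-1}=\|z_j\|^2-S_jz_j^Tr_j+O(\eta S_j)=O(\eta S_j).$$

Moreover $\|s_{j-1}\|\le2W_j\sqrt{S_j}$, so that $s_{j-1}^Th_j=O(\eta S_j)$. Therefore

$$s_j^Tr_{j+1}-s_{j-1}^Tr_j=\Delta_jS_jz_j^Tr_{j+1}-\Delta_js_{j-1}^T(Az_j+h_j)=O(\eta\Delta_jS_j),$$

$$s_j^TAs_j-s_{j-1}^TAs_{j-1}=\Delta_jS_j^2(1+O(\eta)).$$

Summing over $j$ proves (2.6).

For (2.7) we use

$$b-Ad_j=r_j+\sum_{i<j}\Delta_ih_i. \tag{2.8}$$

It gives

$$q(d_{j+1})-q(d_j)=-\tfrac12\Delta_j(1+O(\eta))+O(uL\Delta_j\sqrt{S_j}\,P_j).$$

The last terms add up to $O(uLP_j^2)$. This is $O(\eta D_j)$, because $P_j^2\le W_jD_j$. □

We now choose between the two directions.

> **Scheme 1**
>
> **Data.** $A$, $b$, $\mu\in(0,L]$, $\delta\in(0,1)$.
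>
> Run the inexact CG. At step $j$ apply these tests in order.
>
> **(T1) If** $c_j\le\mu\|p_j\|^2$, return $s=p_j$.
>
> **(T2) If** $N_j\ge S_j/\mu$, return $s=s_j$.
>
> **(T3) If** $\|r_{j+1}\|\le\delta\|b\|$, return $d=d_{j+1}$.

The scheme stores one vector more than the CG. Unlike the procedure in [14], it never has to recover an earlier iterate. We allow errors here as well.

**Assumption 2** *In each test, the right-hand side may be multiplied by a factor in $[0.9,1.1]$. The returned sum $s_j$ or $d_{j+1}$ may have an error of at most $u$ times the sum of the norms of its terms.*

**Theorem 2.3** *Let $A$ be any symmetric matrix, and let Assumptions 1 and 2 hold. Put $\kappa=L/\mu$ and $\ell=1+\log(\kappa/\delta)$, and suppose that $u\kappa\ell^2\le c$. Then Scheme 1 stops within $C\sqrt\kappa\,\ell$ steps. Moreover:*

*(a) If it returns $s$, then $s\ne0$ and $s^TAs\le2\mu\|s\|^2$.*

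*(b) If it returns $d$ at step $j$, then*

$$\|b-Ad\|\le(2\delta+Cu\kappa)\|b\|,\qquad\|d\|\le\frac{16\|b\|}\mu,\qquad q(d)=-\tfrac12D_j(1+O(u\kappa\ell))<0.$$

*(c) It returns $s$ whenever $A$ has a unit eigenvector $v$ with eigenvalue $\lambda\le0$ and $|v^Tb|\ge(3\delta+Cu\kappa\ell)\|b\|$.*

**Proof.** Call a step *regular* if the scheme does not stop at (T1). We show by induction that every regular step satisfies

$$j+1\le C\sqrt\kappa\,\ell,\qquad W_j\le C\ell/\mu,\qquad P_j\le12\|b\|/\mu. \tag{2.9}$$

By the induction hypothesis, Lemma 2.1 *(1)* applies to $z_j$. For $j=0$ this is immediate, since $\|z_0\|^2=S_0$. In particular $p_j\ne0$.

At a regular step, $1/\Delta_j\ge0.9\mu\|z_j\|^2$, so $\Delta_jS_j\le2/\mu$. Thus $\eta_j\le\eta_{j-1}+2u\kappa$ is small, and both lemmas apply with $m=j$.

The scheme did not stop at (T2) before step $j$. Hence $N_i\le4S_i/\mu$ for all $i\le j$. For $a>0$ it follows that

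$$\sum_{i\le j}(N_i-N_{i-1})S_i^{-a}\le\frac4\mu\int_0^{S_j}\max\{S_0,t\}^{-a}\,dt .$$

The choice $a=3/2$ gives the bound on $P_j$. The choice $a=1$ gives $W_j\le4\ell_j/\mu$, where $\ell_j=1+\log(S_j/S_0)$.

By Lemma 2.1 *(3)* we have $1\le4L(\Delta_iS_i)(\sigma_i/S_i)$. Also $\sum_{i\le j}\sigma_i/S_i\le\ell_j$. The Cauchy–Schwarz inequality then gives

$$j+1\le2\sqrt{LW_j\ell_j}\le4\sqrt\kappa\,\ell_j .$$

The scheme did not stop at (T3) before step $j$, so $S_j/S_0\le2(j+1)/\delta^2$. These two inequalities imply $\ell_j\le C\ell$, which proves (2.9). In particular, $\eta=\eta_j\le Cu\kappa\ell$ and $\eta\mu W_j\le Cu\kappa\ell^2$ are both small.

*(a)* If the scheme stops at (T1), the claim follows from Assumption 1. Suppose it stops at (T2), so that $N_j\ge0.9S_j/\mu$. We multiply (2.5) by $s_j$ and use (2.6):

$$N_j(1-C\eta)\le(1+C\eta)\sqrt{S_j}\,\|s_j\|+C\eta W_jS_j .$$

The last term is at most $C\eta\mu W_jN_j$. Hence $\sqrt{S_j}\,\|s_j\|\ge0.9N_j$, and

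$$\frac{s_j^TAs_j}{\|s_j\|^2}\le\frac{1.1\,S_j}{0.81\,N_j}\le1.6\mu.$$

The error allowed by Assumption 2 is at most $2uW_j\sqrt{S_j}\le Cu\mu W_j\|s_j\|$. It changes this quotient by at most $C\eta\mu$.

*(b)* The first two bounds follow from (2.8), (2.9) and Lemma 2.1. The third holds for $d_{j+1}$ by (2.7). The summation error changes $q$ by at most $C(uP_j\|b\|+Lu^2P_j^2)$. This is $O(\eta D_j)$, since $\|b\|^2\le4LD_j$, $P_j^2\le W_jD_j$ and $4LW_j\ge1$.

*(c)* We may assume $\tau=v^Tb>0$. Suppose that step $j$ is regular and that $v^Tr_i\ge\tau/2$ for all $i\le j$. Since $\sqrt{S_i}\le S_i\|b\|$, relation (2.1) gives

$$v^Tz_i\ge S_i(\tau/2-8\eta\|b\|)\ge0,\qquad i\le j.$$

Consequently

$$v^T r_{j+1}=\tau-\sum_{i\le j}\Delta_i(\lambda v^Tz_i+v^Th_i)\ge\tau-6uLP_j\ge\tau/2.$$

By induction, every residual has norm at least $\tau/2>1.1\delta\|b\|$. Thus the scheme never stops at (T3). □

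## 3 The positive definite case

When $A$ is positive definite, no test is needed, and the polynomial error bounds of exact arithmetic are recovered. Let $d^*=A^{-1}b$. Let $\tilde d_j$ be any vectors such that

$$\|\tilde d_j-d_j\|\le ju\sum_{i<j}\alpha_i\|p_i\|. \tag{3.1}$$

This covers the usual floating point update of the CG iterate.

**Theorem 3.1** *Let $A\succ0$ have smallest eigenvalue $\mu$, and put $\kappa=L/\mu$. Let $\delta\in(0,1)$ and $\ell=1+\log(1/\delta)$. Suppose that Assumption 1 holds with $u\kappa\ell^2\le c$. Put*

$$\bar\eta=Cu\kappa\ell,\qquad \Lambda=\bigcup_{\lambda\in\operatorname{spec}A}\big[(1-\bar\eta)\lambda,(1+\bar\eta)\lambda\big].$$

*(a) The inexact CG runs without breakdown up to a first index $K$ with $\|r_K\|_{A^{-1}}\le\delta\|b\|_{A^{-1}}$. Moreover,*

$$K\le C\sqrt\kappa\,\ell,\qquad\|\tilde d_K-d^*\|_A\le(\delta+\bar\eta)\|d^*\|_A.$$

*(b) There are a symmetric matrix $\hat A$ with spectrum in $\Lambda$, and a vector $\hat b$, such that the exact CG for $(\hat A,\hat b)$ produces precisely the computed numbers $\alpha_j$ and $\|r_j\|$, for $0\le j<K$.*

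*(c) For $0\le j\le K$,*

$$\frac{\|\tilde d_j-d^*\|_A}{\|d^*\|_A}\le R_j+\delta+\bar\eta,\qquad R_j=\min_{\substack{\deg Q\le j\\ Q(0)=1}}\ \max_{\lambda\in\Lambda}|Q(\lambda)|.$$

**Proof.** See Section 6. □

**Corollary 3.2** *Let $A\succ0$, $L=\|A\|$ and $u\kappa\le c$. Then (1.2) holds for all $j\le K$, where $K$ is the index of Theorem 3.1 for $\delta=u\kappa$. At $j=K$ it holds without the first term on the right.*

**Proof.** The hypothesis of Theorem 3.1 holds because $t(1+\log\frac1t)^2\to0$ as $t\to0$. Put $\varrho(\kappa)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Chebyshev polynomials give

$$R_j\le2\varrho(\kappa')^j,\qquad\kappa'=\kappa\,\frac{1+\bar\eta}{1-\bar\eta}.$$

The derivative of $\varrho^j$ with respect to $\log\kappa$ is $j\varrho^{j-1}(1-\varrho^2)/4\le1/2$. Therefore $R_j\le2\varrho(\kappa)^j+C\bar\eta$. □

## 4 The truncated Newton algorithm

We return to (1.1), and write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$.

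**Assumption 3** *The function $f$ is bounded below, $\|\nabla^2f\|\le L_1$ on $\mathbb R^n$, and $\nabla^2f$ is Lipschitz continuous with constant $L_2>0$. The gradients and the updates of $x_k$ are exact.*

> **Algorithm TN**
>
> **Step 0.** Choose $x_0$, $\epsilon>0$ and $\nu\in(0,1)$. Set $k=0$.
>
> **Step 1. Computation of the search direction.** Set $\mu_k=4\sqrt{L_2\max\{\|g_k\|,\epsilon\}}$. Run Scheme 1 with $A=H_k+4\mu_kI$ and $\mu=\mu_k$. If $\|g_k\|>\epsilon$, use $b=-g_k$ and $\delta=1/10$. Otherwise, draw $b$ uniformly from the unit sphere and use $\delta=\nu/(6\sqrt n)$.
>
> **Step 2. Negative curvature step.** If $s$ is returned, scale it so that $\|s\|=\mu_k/L_2$ and $g_k^Ts\le0$. Set $x_{k+1}=x_k+s$.
>
> **Step 3. Newton-type step.** If $d$ is returned and $\|g_k\|>\epsilon$, set $x_{k+1}=x_k+d$. If $d$ is returned and $\|g_k\|\le\epsilon$, stop.
>
> **Step 4.** Increase $k$ by one and go to Step 1.

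Define

$$\kappa=4+\frac{L_1}{4\sqrt{L_2\epsilon}},\qquad \mathcal K=1+\frac{\sqrt{L_2}\,(f(x_0)-\inf f)}{\epsilon^{3/2}} .$$

**Theorem 4.1** *Let Assumption 3 hold. Let every run of Scheme 1 satisfy Assumptions 1 and 2 with $L=L_1+4\mu_k$.*

*(a) If $u\kappa\log^2\kappa\le c$, then an iterate with $\|g_k\|\le\epsilon$ is reached after at most*

$$C\mathcal K(\sqrt\kappa+\log\mathcal K)\log\kappa$$

*Hessian-vector products.*

*(b) If $u\kappa\log^2(\kappa n/\nu)\le c\nu/\sqrt n$, then the algorithm stops after at most*

$$C\mathcal K(\sqrt\kappa+\log\mathcal K)\log(\kappa n/\nu)$$

*products. The final point satisfies $\|g_k\|\le\epsilon$. With probability at least $1-\mathcal K\nu$, it also satisfies $H_k\succeq-16\sqrt{L_2\epsilon}\,I$.*

Thus, in part *(a)*, each product $H_kp$ may have any error of norm up to $c\sqrt{L_2\epsilon}\,\|p\|/\log^2\kappa$.

**Proof.** Theorem 2.3 applies with $\kappa_k=4+L_1/\mu_k\le\kappa$.

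At Step 2 we have $s^TH_ks\le-2\mu_k\|s\|^2$. Taylor's theorem gives

$$f(x_k)-f(x_{k+1})\ge\frac{5\mu_k^3}{6L_2^2}\ge\frac{\epsilon^{3/2}}{\sqrt{L_2}}. \tag{4.1}$$

When Step 3 moves along $d$, we have $L_2\|d\|\le\mu_k$, $q(d)<0$ and $\|g_k+Ad\|\le\|g_k\|/4$. Hence

$$f(x_k)-f(x_{k+1})\ge\mu_k\|d\|^2,\qquad\|g_{k+1}\|\le\tfrac14\|g_k\|+5\mu_k\|d\|.$$

Call such an iteration *halving* if $\|g_{k+1}\|\le\|g_k\|/2$. If it is not halving, then $\|d\|\ge\|g_k\|/(20\mu_k)$, and $f$ decreases by at least $\epsilon^{3/2}/(1600\sqrt{L_2})$. Since $f$ never increases, at most $C\mathcal K$ iterations are not halving.

At every iterate,

$$\|g_k\|^2\le2L_1(f(x_0)-\inf f)\le8\kappa\mathcal K\epsilon^2.$$

A string of consecutive halving iterations therefore has length at most $C\log(\kappa\mathcal K)$. Along it, $\sqrt{\kappa_k}\le2+\sqrt{L_1/\mu_k}$, and the terms $\sqrt{L_1/\mu_k}\le\sqrt\kappa$ grow at least geometrically. So the sum of $\sqrt{\kappa_k}$ over the string is at most $C(\sqrt\kappa+\log\mathcal K)$. Both counts now follow from Theorem 2.3.

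It remains to bound the probability in *(b)*. For a fixed unit vector $v$ and a uniform unit vector $b$, the probability that $|v^Tb|<t$ is at most $t\sqrt n$. By Theorem 2.3 *(c)*, a random run in which $A$ is not positive definite returns $d$ with conditional probability at most $\nu$, whatever the errors are. By (4.1), there are at most $\mathcal K$ random runs. □

## 5 Implementation issues and sharpness

Consider floating point arithmetic with unit roundoff $u_0$, without underflow or overflow. Suppose that each product $Ap$ has error at most $u_1L\|p\|$. The standard bounds for inner products and vector updates [9] give Assumption 1 and (3.1) with

$$u=C(u_1+nu_0).$$

For a stored dense matrix one can take $u_1=Cn^{3/2}u_0$. The bound on the returned sums in Assumption 2 holds with compensated summation [9, Chapter 4]. Theorem 3.1 does not need it.

The next proposition shows that the condition on $u\kappa$ cannot be relaxed in our error model. It also shows that the form of the recurrences matters.

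**Proposition 5.1**

*(i) Let $A\succ0$ and $L=\|A\|$. If $u\kappa\ge1$, then Assumption 1 allows a breakdown at the first step. If $u\kappa<1$, it allows a run which ends with relative error at least $u\kappa$, and in which every matrix $\hat A$ reproducing $\alpha_0$ has an eigenvalue at most $(1-u\kappa)\mu$.*

*(ii) For every $n\ge2$ there is $A\succ0$, with $L=4$ and $\kappa=2n^2$, on which the three-term Lanczos process can produce a negative Ritz value. This happens although its only errors are in the products $Ap$, and have norm $uL\|p\|$ with $u=(\kappa/2)^{-5/4}$.*

**Proof.** *(i)* Let $b$ be an eigenvector for $\mu$, and run the exact CG for $A-\min\{uL,\mu\}I$. This run satisfies Assumption 1 for $A$. If $u\kappa\ge1$, then $c_0=0$. Otherwise $r_1=0$ and $d_1=d^*/(1-u\kappa)$. In that case $1/\alpha_0=(1-u\kappa)\mu$ must be a Rayleigh quotient of $\hat A$.

*(ii)* Let $J$ be the Laplacian of the path with $n$ vertices, and let $v=(1,\dots,1)^T/\sqrt n$. Then $Jv=0$, and the other eigenvalues of $J$ lie in $[4/n^2,4]$. Put

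$$\mu=2/n^2,\qquad A=J-\mu I+2\mu vv^T.$$

The smallest eigenvalue of $A$ is $\mu$, and $\|A\|\le4$.

Start the Lanczos process from the first coordinate vector, and answer each product $Ap$ by $(J-\mu I)p$. The Lanczos vectors are then the coordinate vectors, up to sign. Each error has norm $2\mu/\sqrt n=uL$. The final tridiagonal matrix is similar to $J-\mu I$, so it has the eigenvalue $-\mu$. □

By *(i)*, the last term in (1.2) is optimal up to its logarithm. So is the width of $\Lambda$ at the smallest eigenvalue. We do not claim that the width is optimal at the other eigenvalues. In *(ii)* we have $u\kappa\to0$, so for large $n$ Theorem 3.1 applies to the CG at the same error level.

The analysis has some limits. We have not computed the absolute constants, run numerical tests, or treated preconditioning. We use the steplength $\|r_j\|^2/c_j$, whereas [5] uses $p_j^Tr_j/c_j$; the two agree in exact arithmetic. Finally, Scheme 1 stops at the first small curvature. We make no claim about the sums that [5] forms by continuing the CG beyond that point.

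## 6 Appendix

This section proves Theorem 3.1, whose hypotheses are in force throughout. We write $\eta=u\kappa\ell$ and $E_j=r_j^TA^{-1}r_j$.

The first lemma shows that the sum of the errors $\varepsilon_j$ is controlled by the progress made, and not by the number of steps.

**Lemma 6.1** *The index $K$ exists, $c_j>0$ for $j<K$, and*

$$\sum_{j<K}\varepsilon_j\le28\eta,\qquad E_j-E_{j+1}=\Delta_j(1+O(\eta))\quad(j<K),\qquad P_{K-1}\le C\sqrt{E_0/\mu}.$$

**Proof.** Suppose that step $j$ is reached, with $E_0,\dots,E_j>\delta^2E_0$ and $W_{j-1}\le28\ell/\mu$. By Assumption 1 and Lemma 2.1 *(1)*,

$$\sigma_j^2c_j\ge(\mu-uL)\|z_j\|^2\ge\mu S_j/2.$$

Hence $c_j>0$ and $W_j\le30\ell/\mu$. The numbers $\eta_j$ and $\eta_j\mu W_j$ are small, and Lemmas 2.1 and 2.2 apply with $m=j$.

For $i\le j$, we multiply (2.5) by $A^{-1}r_{i+1}$ and use (2.6):

$$S_iE_{i+1}=(z_i+\psi_i)^TA^{-1}r_{i+1}-s_i^Tr_{i+1}\le2\sqrt{S_iE_{i+1}/\mu}+1/\mu .$$

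Thus $S_iE_{i+1}\le6/\mu$. Since $\sigma_iE_i\le1/\mu$, we also have $S_iE_i\le7/\mu$. It follows that $h_i^TA^{-1}(r_i+r_{i+1})=O(u\kappa)$, and therefore

$$E_i-E_{i+1}=\Delta_i(z_i+A^{-1}h_i)^T(r_i+r_{i+1})=\Delta_i(1+O(\eta)).$$

We conclude that

$$W_j\le\frac{14}\mu\sum_{i\le j}\frac{E_i-E_{i+1}}{E_i}\le\frac{14}\mu\Big(1+\log\frac{E_0}{E_j}\Big)\le\frac{28\ell}\mu ,$$

which closes the induction. Since $j+1\le4LW_j$, the index $K$ is finite. In the same way,

$$P_{K-1}\le \frac C{\sqrt\mu}\sum_{i<K}\frac{E_i-E_{i+1}}{\sqrt{E_i}}\le C\sqrt{E_0/\mu}.\qquad\square$$

We now write the run as a perturbed bidiagonalization [6] of $A^{1/2}$. Let

$$B=\begin{pmatrix}0&A^{1/2}\\A^{1/2}&0\end{pmatrix}.$$

Call a vector *even* if it lies in $\mathbb R^n\times\{0\}$, and *odd* if it lies in $\{0\}\times\mathbb R^n$. The matrix $B$ exchanges the two parities. Put $J=2K-1$, and define $\bar t_1,\dots,\bar t_J$ by

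$$\bar t_{2j+1}=(\sigma_j\Delta_j)^{-1/2}=\alpha_j^{-1/2},\qquad \bar t_{2j+2}=(\sigma_{j+1}\Delta_j)^{-1/2}=(\beta_j/\alpha_j)^{1/2}.$$

Given positive numbers $t_1,\dots,t_J$ and a parameter $y>0$, define

$$\pi_0=0,\qquad\omega_i=y+\pi_i,\qquad\pi_{i+1}=t_{i+1}^2/\omega_i. \tag{6.1}$$

The parameter $y$ selects the scale at which we examine the spectrum. All estimates below are uniform in $y$.

**Lemma 6.2** *There are unit vectors $q_0,\dots,q_J$, with $q_i$ of the parity of $i$, such that*

$$Bq_i=t_i'q_{i-1}+t_{i+1}q_{i+1}+\phi_i,\qquad0\le i<J. \tag{6.2}$$

*Here $q_{-1}=0$, $t_0=t_0'=0$, and the other coefficients are positive. There are also numbers $\gamma_i\ge0$ with $\sum_i\gamma_i\le C\eta$, such that $|t_i/\bar t_i-1|\le\gamma_i$ for $1\le i\le J$, and*

$$|t_i'-t_i|\le\gamma_it_i,\qquad\|\phi_i\|^2\le\gamma_i^2\,y\,\omega_i\qquad(0\le i<J,\ y>0). \tag{6.3}$$

**Proof.** Put $w_j=z_j-z_{j-1}=\sigma_jr_j+e_j$. By Lemma 2.1 and (2.2),

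$$\|w_j\|=\sqrt{\sigma_j}\,(1+O(\varepsilon_j)),\qquad\|z_j\|_A=\Delta_j^{-1/2}(1+O(\varepsilon_j)). \tag{6.4}$$

For $j<K$ let

$$q_{2j}=(-1)^j\Big(\frac{w_j}{\|w_j\|},0\Big),\qquad q_{2j+1}=(-1)^j\Big(0,\frac{A^{1/2}z_j}{\|z_j\|_A}\Big).$$

For $i=2j$, relation (6.2) holds with

$$t'_{2j}=\frac{\|z_{j-1}\|_A}{\|w_j\|},\qquad t_{2j+1}=\frac{\|z_j\|_A}{\|w_j\|},\qquad\phi_{2j}=0.$$

For $j\le K-2$, relation (2.1) gives

$$Az_j=\frac{w_j}{\sigma_j\Delta_j}-\frac{w_{j+1}}{\sigma_{j+1}\Delta_j}+\Big(\frac{e_{j+1}}{\sigma_{j+1}\Delta_j}-\frac{e_j}{\sigma_j\Delta_j}-h_j\Big).$$

By Lemma 2.1 *(3)*, both $1/(\sigma_j\Delta_j)$ and $1/(\sigma_{j+1}\Delta_j)$ are at most $4L$. Taking their geometric mean gives $1/(\sqrt{\sigma_{j+1}}\Delta_j)\le4L\sqrt{\sigma_j}$. With the bound on $e_{j+1}$ in (2.1), the term in parentheses therefore has norm at most $CuL\sqrt{S_j}$. So (6.2) holds for $i=2j+1$ with

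$$t'_{2j+1}=\frac{\|w_j\|}{\sigma_j\Delta_j\|z_j\|_A},\qquad t_{2j+2}=\frac{\|w_{j+1}\|}{\sigma_{j+1}\Delta_j\|z_j\|_A},\qquad\|\phi_{2j+1}\|^2\le\frac{C\varepsilon_j^2}{\Delta_jS_j}.$$

Take $\gamma_{2j}=\gamma_{2j+1}=C(\varepsilon_{j-1}+\varepsilon_j)$, with $\varepsilon_{-1}=0$. The claims on the coefficients follow from (6.4) and Lemma 6.1.

It remains to show that $y\,\omega_{2j+1}\ge c/(\Delta_jS_j)$. Let $\bar\omega_i$ be given by (6.1) with $\bar t_i$ in place of $t_i$. By induction,

$$\bar\omega_{2j}\le yS_j/\sigma_j,\qquad y\,\bar\omega_{2j+1}\ge1/(\Delta_jS_j).$$

Moreover, (6.1) implies

$$|\log(\omega_i/\bar\omega_i)|\le2\sum_{1\le l\le i}|\log(t_l/\bar t_l)|\le C\eta.\qquad\square$$

For fixed $y$, put $G=(B^2+y^2I)^{-1}$ and

$$a_i=y\,q_i^TGq_i,\qquad\rho_i=t_i\,q_{i-1}^TBGq_i .$$

The following relations take the place of global conjugacy.

**Lemma 6.3** *For $1\le i\le J$,*

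$$\omega_{i-1}a_{i-1}=1-\rho_i+O(\eta),\qquad\pi_ia_i=\rho_i+O(\eta).$$

*In particular, $-C\eta\le\rho_i\le1+C\eta$.*

**Proof.** Put $X_i=\omega_{i-1}a_{i-1}+\rho_i-1$ and $Y_i=\pi_ia_i-\rho_i$, with $X_0=Y_0=0$. It suffices to show that, when $|X_i|,|Y_i|\le1/10$,

$$\max\{|X_{i+1}|,|Y_{i+1}|\}\le\max\{|X_i|,|Y_i|\}+C\gamma_i. \tag{6.5}$$

Write $|v|_y^2=y\,v^TGv$, so that $|v|_y^2\le\|v\|^2/y$. The numbers $a_l$ are nonnegative, and $ya_i\le1$. Hence $|\rho_i|\le2$, $\omega_ia_i\le3$, and

$$|t_iq_{i-1}|_y^2=\pi_i(1-\rho_i+X_i)\le2\omega_i. \tag{6.6}$$

Let $\zeta=(t_i'-t_i)q_{i-1}+\phi_i$. By (6.3) and (6.6), $|\zeta|_y\le C\gamma_i\sqrt{\omega_i}$. Since $\|BGq_i\|^2\le a_i/y$, we also have

$$|\zeta^TBGq_i|\le\gamma_i|\rho_i|+\gamma_i\sqrt{\omega_ia_i}\le C\gamma_i .$$

Multiplying (6.2) by $BGq_i$ gives

$$1-ya_i=\rho_i+\rho_{i+1}+O(\gamma_i). \tag{6.7}$$

Equivalently, $X_{i+1}=Y_i+O(\gamma_i)$.

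The vectors $t_{i+1}q_{i+1}$ and $t_iq_{i-1}+\zeta$ add up to $Bq_i$. Therefore

$$|t_{i+1}q_{i+1}|_y^2-|t_iq_{i-1}+\zeta|_y^2=y\big(\rho_{i+1}-\rho_i+O(\gamma_i)\big).$$

The first term equals $\omega_i(Y_{i+1}+\rho_{i+1})$. The second equals $\pi_i(1-\rho_i+X_i)+O(\gamma_i\omega_i)$. Using (6.7), we obtain

$$\omega_iY_{i+1}=\pi_iX_i+yY_i+O(\gamma_i\omega_i).$$

Since $\pi_i+y=\omega_i$, the number $Y_{i+1}$ is within $C\gamma_i$ of a convex combination of $X_i$ and $Y_i$. This proves (6.5). □

We now construct the larger operators. For $0\le i\le J$, let $\mathcal H_i$ be the Hilbert space of square summable sequences

$$x=(\xi_0,\dots,\xi_{i-1};\,x_0,x_1,\dots),\qquad\xi_l\in\mathbb R,\quad x_m\in\mathbb R^{2n}.$$

For such a sequence, write

$$\theta_m=q_i^Tx_m,\qquad\chi_m=q_{i-1}^Tx_m,\qquad\xi_i=\theta_0.$$

Let $t=t_i$, or $t=t_i'$ when $i<J$. Define $M_i(t)$ as the bounded symmetric operator on $\mathcal H_i$ with quadratic form

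$$\langle x,M_i(t)x\rangle=2\sum_{l=1}^it_l\xi_{l-1}\xi_l+\sum_{m\ge0}\Big[x_m^TBx_m+2t\chi_m(\theta_{m+1}-\theta_m)\Big]. \tag{6.8}$$

The operator $M_0(0)$ is a direct sum of copies of $B$, so it has the same spectrum as $B$. The operator $M_J(t_J)$ begins with an exactly tridiagonal part.

For any bounded symmetric operator $M$, put

$$\mathcal E_M(x)=y^{-1}\|Mx\|^2+y\|x\|^2 .$$

**Lemma 6.4** *Let $M=M_i(t)$. Then*

$$\omega_i\sum_{m\ge0}\theta_m^2\le3\,\mathcal E_M(x).$$

*If $i\ge1$ and $\chi_{-1}=(t_i/t)\xi_{i-1}$, then also*

$$\omega_{i-1}\sum_{m\ge-1}\chi_m^2\le2\,\mathcal E_M(x).$$

**Proof.** We always have $y\sum_m\theta_m^2\le\mathcal E_M(x)$. This settles the case $i=0$.

Let $i\ge1$. The scalar components of $Mx$ are $t_l\xi_{l-1}+t_{l+1}\xi_{l+1}$, for $l<i$. Its $m$-th vector component is

$$Bx_m-t(\theta_m-\theta_{m+1})q_{i-1}-t(\chi_m-\chi_{m-1})q_i .$$

For $l\ge1$, the Cauchy–Schwarz inequality and (6.1) give

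$$y^{-1}(t_l\xi_{l-1}+t_{l+1}\xi_{l+1})^2+\omega_{l-1}\xi_{l-1}^2\ge\pi_{l+1}\xi_{l+1}^2 .$$

The component $l=0$ contributes $\omega_0\xi_0^2+\pi_1\xi_1^2$ to $\mathcal E_M(x)$. By induction on $l$, all the scalar components together contribute at least

$$\omega_{i-1}\xi_{i-1}^2+\pi_i\theta_0^2. \tag{6.9}$$

For the vector components we use the inequality

$$y^{-1}\|Bv-p\|^2+y\|v\|^2\ge2\lambda w^Tv+y\,p^TGp-2\lambda w^TBGp-\lambda^2y\,w^TGw. \tag{6.10}$$

It holds for all vectors $v,p,w$ and all real $\lambda$, as one sees by minimizing the difference of its two sides over $v$.

The contribution of $x_m$ to $\mathcal E_M(x)$ splits according to parity. For the part of $x_m$ with the parity of $i$, we apply (6.10) with

$$p=t(\theta_m-\theta_{m+1})q_{i-1},\qquad w=q_i,\qquad\lambda=\pi_i\theta_{m+1}.$$

We use Lemma 6.3, together with $t=t_i(1+O(\eta))$ and $t_i^2=\pi_i\omega_{i-1}$. This part then contributes at least

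$$\pi_i\big[\theta_{m+1}^2+(1-\rho_i)\theta_m^2-C\eta(\theta_m^2+\theta_{m+1}^2)\big].$$

For the other part, we take

$$p=t(\chi_m-\chi_{m-1})q_i,\qquad w=q_{i-1},\qquad\lambda=\omega_{i-1}\chi_m.$$

It contributes at least

$$\omega_{i-1}\big[\chi_m^2+\rho_i\chi_{m-1}^2-C\eta(\chi_m^2+\chi_{m-1}^2)\big].$$

Both $\rho_i$ and $1-\rho_i$ are at least $-C\eta$. Summing over $m$ and adding (6.9), we obtain

$$\mathcal E_M(x)\ge\tfrac12\pi_i\sum_{m\ge0}\theta_m^2+\tfrac12\omega_{i-1}\sum_{m\ge-1}\chi_m^2 .$$

Since $\omega_i=\pi_i+y$, both claims follow. □

To compare bounded symmetric operators on the same space, we complexify it and use the distance

$$\operatorname{dist}(M,M')=\sup_{y>0}\ y\,\big\|(M-\mathrm iy)^{-1}-(M'-\mathrm iy)^{-1}\big\| .$$

It satisfies the triangle inequality, and it is invariant under a common orthogonal change of variables.

We have $\mathcal E_M(x)=y^{-1}\|(M\pm\mathrm iy)x\|^2$. The resolvent identity therefore shows that $\operatorname{dist}(M,M')\le\gamma$ whenever

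$$|\langle x',(M-M')x\rangle|\le\gamma\sqrt{\mathcal E_M(x)\,\mathcal E_{M'}(x')}\qquad\text{for all }x,\ x',\ y. \tag{6.11}$$

Lemma 6.4 extends to complex vectors by adding the inequalities for the real and imaginary parts.

**Lemma 6.5** *For $0\le i<J$ there is an orthogonal map $U$ from $\mathcal H_i$ onto $\mathcal H_{i+1}$ such that*

$$\operatorname{dist}\big(M_i(t_i),\,U^TM_{i+1}(t_{i+1})U\big)\le C\gamma_i.$$

**Proof.** We first compare $M_i(t_i)$ with $M_i(t_i')$. They coincide when $i=0$. For $i\ge1$, their difference has the quadratic form

$$2(t_i-t_i')\sum_{m\ge0}\chi_m(\theta_{m+1}-\theta_m).$$

We apply Lemma 6.4 to both operators. Then (6.11) holds for the associated bilinear form, with the factor $C\gamma_it_i(\omega_{i-1}\omega_i)^{-1/2}$. This is at most $C\gamma_i$, because $t_i^2=\pi_i\omega_{i-1}$.

Next, let $U$ append $\xi_i=\theta_0$ to the scalar components, and replace each $x_m$ by

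$$\tilde x_m=x_m+(\theta_{m+1}-\theta_m)q_i .$$

This shifts the components along $q_i$ by one place, so $U$ is orthogonal and onto. We have $q_i^T\tilde x_m=\theta_{m+1}$. By parity, $\tilde\theta_m:=q_{i+1}^T\tilde x_m=q_{i+1}^Tx_m$ and $q_i^TBq_i=0$. Thus (6.2) gives

$$\tilde x_m^TB\tilde x_m=x_m^TBx_m+2(\theta_{m+1}-\theta_m)\big(t_i'\chi_m+t_{i+1}\tilde\theta_m+\phi_i^Tx_m\big).$$

We insert this in the form (6.8) of $M_{i+1}(t_{i+1})$, evaluated at $Ux$. The coefficient of $2t_{i+1}$ is

$$\theta_0\tilde\theta_0+\sum_{m\ge0}\Big[(\theta_{m+1}-\theta_m)\tilde\theta_m+\theta_{m+1}(\tilde\theta_{m+1}-\tilde\theta_m)\Big],$$

which telescopes to zero. With $M=M_i(t_i')$ and $M'=U^TM_{i+1}(t_{i+1})U$, we are left with

$$\langle x,(M'-M)x\rangle=2\sum_{m\ge0}(\theta_{m+1}-\theta_m)\,\phi_i^Tx_m .$$

The first inequality of Lemma 6.4 gives $\omega_i\sum_m|\theta_m|^2\le3\mathcal E_M(x)$. The second, applied to $Ux$ at the index $i+1$, gives $\omega_i\sum_m|\theta_m|^2\le2\mathcal E_{M'}(x)$. By (6.3),

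$$\sum_m|\phi_i^Tx_m|^2\le\gamma_i^2\omega_i\,y\|x\|^2\le\gamma_i^2\omega_i\min\{\mathcal E_M(x),\mathcal E_{M'}(x)\}.$$

So (6.11) holds with $\gamma=C\gamma_i$. The triangle inequality completes the proof. □

**Proof of Theorem 3.1**

We begin with *(b)*. Let $M=M_J(t_J)$. By Lemma 6.5, $M$ is orthogonally equivalent to an operator at distance at most $C\eta$ from $M_0(0)$.

We replace the coefficients $t_l$ of the tridiagonal part by $\bar t_l$, using a diagonal scaling as in [3]. Put $Z_J=1$, and define $Z_{J-1},\dots,Z_0$ by $Z_{l-1}Z_l=\bar t_l/t_l$. Let $Z$ multiply $\xi_l$ by $Z_l$ for $l<J$, and leave the vector components unchanged. By Lemma 6.2, $\|Z-I\|\le C\eta$. For $\hat M=ZMZ$ we have

$$M-\hat M=\hat M(Z^{-1}-I)+(I-Z)M.$$

Hence (6.11) gives $\operatorname{dist}(M,\hat M)\le C\eta$.

The resolvents of $M_0(0)$ are normal operators. Therefore, for every $s\in\operatorname{spec}\hat M$ and every $y>0$, there is an eigenvalue $s'$ of $B$ with

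$$y\,\big|(s-\mathrm iy)^{-1}-(s'-\mathrm iy)^{-1}\big|\le C\eta .$$

Since $B$ is nonsingular, small values of $y$ exclude $s=0$. The choice $y=|s|$ gives $|s-s'|\le C\eta\sqrt{s^2+s'^2}$, and so $s^2=s'^2(1+O(\eta))$. As $s'^2$ is an eigenvalue of $A$, we conclude that

$$\operatorname{spec}\hat M^2\subset\Lambda.$$

Let $\hat q_0,\dots,\hat q_{J-1}$ be the unit vectors of the scalar components. Let $\hat q_J$ have $x_0=q_J$ and all other components zero. These vectors are orthonormal and, with $\bar t_0=0$,

$$\hat M\hat q_l=\bar t_l\hat q_{l-1}+\bar t_{l+1}\hat q_{l+1},\qquad l<J.$$

Thus $\hat q_0,\hat q_2,\dots,\hat q_{2K-2}$ are exact Lanczos vectors of $\hat M^2$. The diagonal and off-diagonal entries of the Lanczos matrix are

$$\bar t_{2j}^2+\bar t_{2j+1}^2=\frac{\beta_{j-1}}{\alpha_{j-1}}+\frac1{\alpha_j},\qquad\bar t_{2j+1}\bar t_{2j+2}=\frac{\sqrt{\beta_j}}{\alpha_j},$$

where the term $\beta_{-1}/\alpha_{-1}$ is omitted. These are the standard formulas relating the Lanczos matrix to the CG coefficients. They determine $\alpha_0,\dots,\alpha_{K-1}$ and $\beta_0,\dots,\beta_{K-2}$ uniquely.

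The Lanczos matrix of order $K$ depends only on the moments of degree at most $2K-1$ of the spectral measure of $(\hat M^2,\hat q_0)$. By Carathéodory's theorem, a finitely supported probability measure on $\Lambda$ has the same moments. Let $\hat A$ be the diagonal matrix of its atoms. Let $\hat b$ be $\|b\|$ times the vector of square roots of its weights. This proves *(b)*.

We turn to *(a)* and *(c)*. Let $\hat E_j$ be the squared energy error of the exact CG for $(\hat A,\hat b)$. By the exact theory [8], for $j\le K$,

$$\hat E_j=\sum_{i=j}^{K-1}\Delta_i+\hat E_K,\qquad\hat E_j\le R_j^2\hat E_0.$$

Since $R_j\le1$, it follows that $\sum_{i=j}^{K-1}\Delta_i\le R_j^2D_{K-1}$. Lemma 6.1 then gives

$$E_j\le\big((1+C\eta)R_j^2+\delta^2\big)E_0,\qquad j\le K. \tag{6.12}$$

After reducing $c$, the same estimate holds with $\delta/2$ in place of $\delta$. Together with the Chebyshev bound $R_j\le2e^{-cj/\sqrt\kappa}$, this shows that $K\le C\sqrt\kappa\,\ell$.

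Finally, (2.8), (3.1) and Lemma 6.1 give, for $j\le K$,

$$\|\tilde d_j-d^*\|_A\le\sqrt{E_j}+C\Big(\frac{uL}{\sqrt\mu}+Ku\sqrt L\Big)P_{K-1}\le\sqrt{E_j}+C\eta\sqrt{E_0}.$$

Recall that $E_0=\|d^*\|_A^2$. The definition of $K$ now yields *(a)*, and (6.12) yields *(c)*. □
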